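\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pp}{\mathsf{p}}
\newcommand{\yr}{\widehat{y}}
\newcommand{\Af}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\tran}{^{\operatorname{T}}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\supp}{supp}
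\DeclareMathOperator{\Real}{Re}

\title{The Interpolatory $\Ltwo$-optimality Conditions Are Nearly Sufficient\\
for Scalar Compliant Models with One Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolatory conditions for $\Ltwo$-optimal reduced-order modeling are
necessary conditions for a nonconvex problem. We prove a converse for
single-input/single-output compliant models, whose system matrix is affine in
one parameter and symmetric positive definite on an interval. Let $\kappa$ be
the relative condition number of the matrices at the two endpoints, and let
$K=(\kappa^{1/2}+\kappa^{-1/2})/2$. Take any order $r$ below the minimal order
of the full model and any measure on the interval with more than $2r$ support
points. Then every minimal real model of order $r$ that satisfies the conditions
and has no pole in the interval has error at most $K$ times the global minimum.
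The factor cannot be lowered to $K/3$. If $\kappa\le 7+4\sqrt3$, there is exactly
one such reduced output, it is globally optimal, and this threshold is sharp. An
interpolatory iteration approaches the near-optimal level at a linear rate that
does not depend on the order or the measure. For scalar state-space-symmetric
dynamical systems, we obtain the factor $\sqrt\kappa$ for all stable minimal
solutions of the $\Htwo$ conditions, and for all minimal solutions of the
discrete least-squares conditions that have negative real poles.
\end{abstract}

\section{Introduction}
Many algorithms for optimal model order reduction look for a reduced model that
satisfies a set of Hermite interpolation conditions. For the $\Htwo$ norm of
linear time-invariant (LTI) systems, these conditions go back to~\cite{ML67} and
underlie the iterative rational Krylov algorithm (IRKA)~\cite{GAB08}.
Mlinari\'c and Gugercin~\cite{MG22b}, building on~\cite{MG22a}, showed that
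conditions of the same type hold for other $\Ltwo$ measures, in particular for
discrete least-squares (LS) fitting and for stationary parametric problems;
see~\cite{MBG24} for further cases. All of them are first-order conditions for a
nonconvex problem. Already for the $\Htwo$ norm, the number of their complex
solutions grows rapidly with the order~\cite{LKD26}, and few lower bounds on the
optimal error are available~\cite{BCQ16,BBC26}. How far from optimal can a model
be if it satisfies these conditions?

We answer this question for the full-order model (FOM)
\begin{equation}\label{eq:fom}
  \Af(\pp)x(\pp)=B,\qquad y(\pp)=B\tran x(\pp),\qquad \Af(\pp)=A_1+\pp A_2,
\end{equation}
where $A_1,A_2\in\RR^{n\times n}$ are symmetric, $B\in\RR^n$, and $\Af(\pp)$ is
positive definite on an interval $[a,b]$. Such models are called compliant. They
include the Poisson example of~\cite{MG22b} and, with $[a,b]=[0,\infty]$ and
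$\Af(\infty):=A_2$, the transfer functions of state-space-symmetric LTI systems.
As in~\cite{MG22b}, a structured reduced-order model (StROM) of order $r$ has the
output
\begin{equation}\label{eq:rom}
  \yr(\pp)=\widehat C\bigl(\widehat A_1+\pp\widehat A_2\bigr)^{-1}\widehat B,
  \qquad \widehat A_1,\widehat A_2\in\RR^{r\times r},\quad
  \widehat B,\widehat C\tran\in\RR^r .
\end{equation}
Given a measure $\mu$, write $\norm{\cdot}$ for the $\Ltwo(\mu)$ norm. Let
$\eps_r$ be the infimum of $\norm{y-\yr}$ over all StROMs of order $r$ whose
pencil is invertible $\mu$-almost everywhere. No symmetry, definiteness, or
stability is imposed in this infimum. Our bounds involve only
\begin{equation}\label{eq:kappa}
  \kappa=\frac{\lambda_{\max}\bigl(\Af(a)^{-1}\Af(b)\bigr)}
              {\lambda_{\min}\bigl(\Af(a)^{-1}\Af(b)\bigr)}
  \qquad\text{and}\qquad
  K=\frac12\Bigl(\sqrt\kappa+\frac1{\sqrt\kappa}\Bigr).
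\end{equation}
For a stationary diffusion problem, $\kappa$ is bounded in terms of the diffusion
coefficient, independently of the mesh.

Call a minimal StROM \emph{critical} if it satisfies the necessary conditions.
Under Assumption~\ref{as:all}, we prove the following.
\begin{enumerate}
\item For every measure on $[a,b]$, every critical StROM without poles in $[a,b]$
  satisfies $\norm{y-\yr}\le K\eps_r$ (Theorem~\ref{thm:main}). It is also at
  least as accurate as the best model with $O(\ln^2(4\kappa))$ fewer states
  (Corollary~\ref{cor:order}). The factor $K$ cannot be replaced by $K/3$
  (Proposition~\ref{prop:sharp}).
\item For state-space-symmetric LTI systems, $\norm{y-\yr}\le\sqrt\kappa\,\eps_r$
  holds for all stable critical models in the $\Htwo$ norm. For discrete LS
  fitting, it holds for all critical models with negative real poles, and such
  models exist (Section~\ref{sec:lti}).
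\item For every measure on $[a,b]$, an analogue of IRKA decreases the error
  monotonically, and at a uniform linear rate until the error is within any
  prescribed factor of $K\eps_r$ (Theorem~\ref{thm:iter}).
\item If $\kappa\le7+4\sqrt3$, then for every measure on $[a,b]$ there is exactly
  one critical output without poles in $[a,b]$, and it is globally optimal
  (Theorem~\ref{thm:unique}). This fails for every larger $\kappa$
  (Proposition~\ref{prop:sharp}).
\end{enumerate}

The output of~\eqref{eq:fom} is a Markov function, and the closest earlier
results concern the approximation of such functions in $\Htwo$. Baratchart and
Wielonsky~\cite{BW93} proved that the critical point is unique when the support
of the spectral measure is small enough. Baratchart, Stahl, and Wielonsky showed
that uniqueness fails in general~\cite{BSW99}. Under a Szeg\H{o} condition, which
excludes finite-dimensional FOMs, they obtained error asymptotics and uniqueness
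for large orders~\cite{BSW01a,BSW01b}. Local convergence of IRKA for
state-space-symmetric systems is proved in~\cite{FBG12}. These works use the fact
that an $\Htwo$-critical model interpolates at the mirror images of its poles,
which is not available for a general measure. We are not aware of an earlier bound
that compares all critical points with the global minimum uniformly in the order,
the FOM dimension, and the measure.

Section~\ref{sec:prelim} fixes the setting and derives a factorization of the
error. Section~\ref{sec:main} proves the main bound. Sections~\ref{sec:lti}
and~\ref{sec:stat} treat LTI systems and stationary problems, and
Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Assumptions and Necessary Conditions}
Let $\DD\subset\mathbb C$ be the closed disk with diameter $[a,b]$, or the
half-plane $\Real\pp\ge a$ if $b=\infty$. The following is assumed throughout.

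\begin{assumption}\label{as:all}
For the problem~\eqref{eq:fom}--\eqref{eq:rom} with $r\ge1$:
\begin{enumerate}
\item We have $-\infty<a<b\le\infty$, and $\Af(a)$ and $\Af(b)$ are symmetric
  positive definite.
\item The measure $\mu$ is a positive Borel measure on $\DD$, invariant under
  conjugation, with $\int(1+|\pp|^2)^{-1}\dmu<\infty$.
\item The support of $\mu$ has at least $2r+1$ points, and $y$ is not itself the
  output of a StROM of order $r$.
\end{enumerate}
\end{assumption}

We write $\ip uv=\int\overline u\,v\dmu$. This number is real if $u$ and $v$ are
rational functions with real coefficients. The \emph{poles} of a StROM are the
eigenvalues of its pencil. They include $\infty$, which we count as real, when
$\widehat A_2$ is singular. A StROM is \emph{critical} if no StROM of smaller
order has the same output, it has no pole in the closure of $\supp\mu$ in the
Riemann sphere, and the gradients of $\norm{y-\yr}^2$ with respect to
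$\widehat A_1,\widehat A_2,\widehat B,\widehat C$ vanish. For simple finite poles
$\lambda_1,\dots,\lambda_r$, the last requirement reads
\begin{equation}\label{eq:hermite}
  \Delta(\lambda_k)=\Delta'(\lambda_k)=0,\quad k=1,\dots,r,
  \qquad\text{where}\quad
  \Delta(x)=\ip{y-\yr}{\frac1{\pp-x}}.
\end{equation}
These are the Hermite conditions of~\cite{MG22b}. In the notation used there,
$\Delta(x)$ is $(H-\widehat H)(-x)$ for the $\Htwo$ norm, $(G-\widehat G)(-x)$ for
discrete LS fitting, and $(Y-\widehat Y)(x)$ for the Lebesgue measure on $[a,b]$.

\subsection{A Normal Form}
Choose $\pp_*<a$ so close to $a$ that $\Af(\pp_*)$ is positive definite, and put
$\widetilde\pp=1/(\pp-\pp_*)$. Then
\[
  \Af(\pp)^{-1}=\widetilde\pp\,\bigl(A_2+\widetilde\pp\,\Af(\pp_*)\bigr)^{-1},
\]
and the same identity holds for the reduced pencil. We absorb the factor
$|\widetilde\pp|^2$ into the measure. The substitution acts on the reduced
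matrices by an invertible linear map. It preserves errors, criticality, $\kappa$,
and the real line, and it maps $\DD$ to a bounded disk. In all proofs we may
therefore assume that $b<\infty$, that $\mu$ is finite, and that $A_2$ is positive
definite. Then
\begin{equation}\label{eq:normal}
  y(\pp)=\sum_{i=1}^m\frac{\phi_i}{\pp-\nu_i},\qquad
  \phi_i>0,\qquad \alpha\le\nu_1<\dots<\nu_m\le\beta<a,\qquad
  \kappa=\frac{(a-\alpha)(b-\beta)}{(a-\beta)(b-\alpha)},
\end{equation}
where $m>r$ and $\alpha,\beta$ are the extreme eigenvalues of the pencil.

Let $\Pi_k$ be the space of real polynomials of degree at most $k$, and put
$\TT_q=\{F/q^2:F\in\Pi_{2r-1}\}$. By Cramer's rule, every output~\eqref{eq:rom} is
$f/q$ with $f\in\Pi_{r-1}$ and $q\in\Pi_r$. Conversely, every such quotient with
$\deg q=r$ is an output. When a critical StROM is given, we choose $\pp_*$
different from its poles. Then $q$ can be taken monic of degree $r$ and coprime to
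$f$. The coefficients of $f$ and $q$ depend smoothly on the matrices and, by the
companion realization, can be varied freely. By coprimality, the variations
$(q\dot f-f\dot q)/q^2$ with $\dot f,\dot q\in\Pi_{r-1}$ fill $\TT_q$. Hence the
gradients vanish if and only if
\begin{equation}\label{eq:orth}
  y-\yr\perp\TT_q .
\end{equation}

Set $\eta=1$ if $\supp\mu\subset[a,b]$, and $\eta=2K/(K+1)$ otherwise. Since
$K\ge1$,
\begin{equation}\label{eq:etaK}
  \eta K\le 2K-1\le\sqrt\kappa .
\end{equation}
The next lemma collects the geometric facts that we need. Its last inequality is a
form of the Kantorovich inequality.

\begin{lemma}\label{lem:geom}
Let $g(\pp)=\sum_i z_i/(\pp-\nu_i)$ with $z_i\ge0$, not all zero.
\begin{enumerate}
\item For real $x\notin[a,b]$, the function $\Real\bigl((\pp-x)g(\pp)\bigr)$ is
  nonzero on $\DD$ and has the sign of $a-x$.
\item On $\supp\mu$ we have
  $\bigl(\sum_i z_i/|\pp-\nu_i|\bigr)^2\le\eta\,|g(\pp)|^2$.
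\item For $x\in[\alpha,\beta]$, the function $\omega=1/((\pp-x)g)$ satisfies
  $\max_\DD|\omega|\le\kappa\min_\DD|\omega|$ and
  \[
    \norm u\,\norm{u\omega}\le K\int|u|^2\Real\omega\dmu
    \qquad\text{for all }u\in\Ltwo(\mu).
  \]
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:geom}.
\end{proof}

\subsection{Factorization of the Error}
A \emph{pair} $(q,w)$ of order $r$ consists of $q\in\Pi_r$, nonzero $\mu$-almost
everywhere, and $w\in\Pi_{2r}$ with $w(\nu_i)>0$ for all $i$. We associate with it
\begin{equation}\label{eq:pair}
  g_{q,w}(\pp)=\sum_{i=1}^m\frac{\phi_i\,q(\nu_i)^2}{w(\nu_i)\,(\pp-\nu_i)}
  \qquad\text{and}\qquad
  e_{q,w}=\frac{w\,g_{q,w}}{q^2}.
\end{equation}
This is the classical form of the error of a rational interpolant of a Markov
function~\cite{GL78,Bra86}. We first note that it is not restricted to
interpolants.

\begin{lemma}\label{lem:fact}
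Let $q\in\Pi_r$ be nonzero $\mu$-almost everywhere, let $e\in y+\TT_q$, and put
$I=\{i:q(\nu_i)\ne0\}$. There is a $w\in\Pi_{2r}$ with $w(\nu_i)>0$ for $i\in I$
such that
\[
  q^2e=wg,\qquad
  g(\pp)=\sum_{i\in I}\frac{\phi_i\,q(\nu_i)^2}{w(\nu_i)\,(\pp-\nu_i)} .
\]
In particular, $\norm e>0$.
\end{lemma}
\begin{proof}
The set $I$ is nonempty because $m>r$. The real rational function $q^2e$ is
$O(\pp^{2r-1})$ at infinity. Its finite poles are the $\nu_i$ with $i\in I$; they
are simple and have the positive residues $\phi_iq(\nu_i)^2$. Hence it has a zero
between any two consecutive poles. Choose one zero $x_l$ in each of these $|I|-1$
gaps and let $g=\prod_l(\pp-x_l)/\prod_{i\in I}(\pp-\nu_i)$. By interlacing, $g$
has positive residues. The quotient $w=q^2e/g$ has no finite poles and is
$O(\pp^{2r})$, so $w\in\Pi_{2r}$. Comparing residues gives $w(\nu_i)>0$ and the
formula for $g$. Finally, $g$ has no zero in $\DD$, and $w$ cannot vanish on all
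of $\supp\mu$.
\end{proof}

Let $f/Q$ be the output of any StROM of order $r$ with finite error. If $Q$
vanishes at some of the $\nu_i$, we move these zeros slightly, which multiplies
$f/Q$ by a function uniformly close to $1$ on $\DD$. After that,
Lemma~\ref{lem:fact} writes the error as $e_{Q,W}$ for a pair $(Q,W)$. Therefore
\begin{equation}\label{eq:inf}
  \inf\bigl\{\norm{e_{Q,W}}:(Q,W)\text{ a pair of order }r\bigr\}\le\eps_r .
\end{equation}

We call $(q,w)$ a \emph{Gauss pair} if $q$ is the monic orthogonal polynomial of
degree $r$ for the nodes $\nu_i$ and the weights $\phi_i/w(\nu_i)$. Since $m>r$,
its zeros $\lambda_1,\dots,\lambda_r$ are simple and lie in $(\alpha,\beta)$. We
write $q_k=q/(\pp-\lambda_k)$. Parts 1 and 2 below are the familiar link between
rational interpolation and Gaussian quadrature. Part 3 extends the extremal
property of Christoffel functions, which is the case $W=w$.

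\begin{lemma}\label{lem:gauss}
Let $(q,w)$ be a pair with $q$ monic of degree $r$, and let $g=g_{q,w}$.
\begin{enumerate}
\item If $(q,w)$ is a Gauss pair, then $g(\lambda_k)=0$ and
  $y-e_{q,w}=\sum_k c_k/(\pp-\lambda_k)$ with real $c_k$. If in addition $w$ has
  no zero in $[\alpha,\beta]$, then $c_k>0$, and
  \begin{equation}\label{eq:gamma}
    \gamma_k:=\frac{c_k\,q'(\lambda_k)^2}{w(\lambda_k)}
    =\sum_i\frac{\phi_i\,q_k(\nu_i)^2}{w(\nu_i)}\ge-g'(\lambda_k)>0 .
  \end{equation}
\item If $e_{q,w}=y-f/q$ for a polynomial $f$, and $q$ and $w$ are coprime, then
  $(q,w)$ is a Gauss pair.
\item Let $(q,w)$ be a Gauss pair, let $(Q,W)$ be any pair, and put
  $V=\max_iW(\nu_i)/w(\nu_i)$. Then
  \begin{equation}\label{eq:compare}
    \left|\frac{W g}{q^2}\right|\le\eta\,V\,|e_{Q,W}|
    \qquad\mu\text{-almost everywhere}.
  \end{equation}
  If $\supp\mu\subset[a,b]$, $W=w$, and $Q$ is not a multiple of $q$, the
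  inequality is strict where $w\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S(\pp)=\sum_i\phi_iq(\nu_i)/\bigl(w(\nu_i)(\pp-\nu_i)\bigr)$, which is
analytic at the zeros of $q$. Let $(q,w)$ be a Gauss pair and $Q\in\Pi_r$. The
polynomial $t\mapsto(Q(\pp)-Q(t))/(\pp-t)$ has degree less than $r$, so
orthogonality gives
\begin{equation}\label{eq:QS}
  Q(\pp)S(\pp)=\sum_i\frac{\phi_i\,q(\nu_i)\,Q(\nu_i)}{w(\nu_i)\,(\pp-\nu_i)} .
\end{equation}
The choices $Q=q$ and $Q=\pp^r$ show that $g=qS$ and $S=O(\pp^{-r-1})$. The
residues of $f=qy-wS$ cancel, so $f\in\Pi_{r-1}$ and $y-e_{q,w}=f/q$. If $w$ has no
zero in $[\alpha,\beta]$, the equality in~\eqref{eq:gamma} says that the residues
of $q_k^2(y-f/q)/w=g/(\pp-\lambda_k)^2$ sum to zero. The sum in~\eqref{eq:gamma}
equals $-g'(\lambda_k)$, apart from a possible positive term with
$\nu_i=\lambda_k$. This proves part 1.

In part 2, the function $wg/q=qy-f$ is analytic at the zeros of $q$, and hence so
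is $g/q$. Thus $g/q$ and $S$ have the same principal parts, and
$S=g/q=O(\pp^{-r-1})$. Expanding $S$ at infinity gives the orthogonality relations.

For part 3, apply the Cauchy--Schwarz inequality to~\eqref{eq:QS}, and then part 2
of Lemma~\ref{lem:geom} to both factors:
\[
  \left|\frac{Qg}{q}\right|^2
  \le\sum_i\frac{\phi_i\,Q(\nu_i)^2}{W(\nu_i)\,|\pp-\nu_i|}\;
     \sum_i\frac{W(\nu_i)}{w(\nu_i)}\,
           \frac{\phi_i\,q(\nu_i)^2}{w(\nu_i)\,|\pp-\nu_i|}
  \le\eta\,V\,|g_{Q,W}|\,|g| .
\]
Multiplication by $|W|/(|Q|^2|g|)$ gives~\eqref{eq:compare}. For real $\pp$ and
$W=w$, equality in the first step requires the values $Q(\nu_i)$ to be
proportional to the values $q(\nu_i)$. As $m>r$, $Q$ is then a multiple of $q$.
\end{proof}

\section{Near-optimality of Critical Models}\label{sec:main}
We first bound the error of a Gauss pair in terms of the optimal error and the
defect in the condition~\eqref{eq:orth}. We then show that critical models come
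from Gauss pairs.

\subsection{An Inequality Between the Error and the Gradient}

\begin{theorem}\label{thm:grad}
Let $(q,w)$ be a Gauss pair and $e=e_{q,w}$. Let $\delta\norm e$ be the norm of
the orthogonal projection of $e$ onto $\TT_q$. Then every pair $(Q,W)$ of order
$r$ satisfies
\begin{equation}\label{eq:grad}
  (1-K\delta)\,\norm e\le\eta K\,(1+\kappa\delta)\,\norm{e_{Q,W}} .
\end{equation}
In particular, $(1-K\delta)\norm e\le\eta K(1+\kappa\delta)\,\eps_r$.
\end{theorem}

\begin{remark}
The quotients $Q/q$ and $W/w$ can vary by factors that are exponential in $r$, and
the proof never estimates them. It builds one tangent vector from the FOM pole at
which $W/w$ is largest. The factor $V$ in~\eqref{eq:compare} then cancels.
\end{remark}

\begin{proof}
Let $g=g_{q,w}$ and $\widetilde e=e_{Q,W}$, and assume
$\norm{\widetilde e}<\infty$. Choose $\ell$ with $W(\nu_\ell)/w(\nu_\ell)=V$, and
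put $\omega=1/((\pp-\nu_\ell)g)$. The polynomial $w-W/V\in\Pi_{2r}$ vanishes at
$\nu_\ell$. Hence
\[
  \psi=\frac{w-W/V}{(\pp-\nu_\ell)\,q^2}\in\TT_q,
  \qquad\text{and}\qquad
  \psi=e\omega-\chi\quad\text{with}\quad\chi=\frac{Wg}{Vq^2}\,\omega .
\]
By~\eqref{eq:compare}, $|\chi|\le\eta|\widetilde e\omega|$. Since
$\ip e\psi\le\delta\norm e\norm\psi$, we obtain
\[
  \int|e|^2\Real\omega\dmu=\ip e\chi+\ip e\psi
  \le\eta\norm{e\omega}\norm{\widetilde e}
    +\delta\norm e\bigl(\norm{e\omega}+\eta\norm{\widetilde e\omega}\bigr).
\]
By part 3 of Lemma~\ref{lem:geom}, the left-hand side is at least
$\norm e\norm{e\omega}/K$, and
$\norm e\norm{\widetilde e\omega}\le\kappa\norm{e\omega}\norm{\widetilde e}$.
Dividing by $\norm{e\omega}>0$ gives~\eqref{eq:grad}. The last claim follows
from~\eqref{eq:inf}.
\end{proof}

\subsection{The Main Bound}

\begin{lemma}\label{lem:resid}
Let $q\in\Pi_r$ have no zero on $\supp\mu$, and let $e\in y+\TT_q$ be orthogonal
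to $\TT_q$. Then $e=e_{q,w}$ for a pair $(q,w)$ in which $w$ has no real zero
outside $[a,b]$. If $\supp\mu\subset[a,b]$, then $w$ has $2r$ simple zeros in
$(a,b)$.
\end{lemma}
\begin{proof}
Write $q^2e=wg$ as in Lemma~\ref{lem:fact}. Suppose that $w(x)=0$ for a real
$x\notin[a,b]$. Then $e/((\pp-x)g)=w/((\pp-x)q^2)$ lies in $\TT_q$, so
$\int|e|^2/((\pp-x)g)\dmu=0$. This contradicts $\norm e>0$ and part 1 of
Lemma~\ref{lem:geom}. Consequently $w>0$ on $[\alpha,\beta]$, so $(q,w)$ is a pair
and $g=g_{q,w}$. If $\supp\mu\subset[a,b]$, then $w$ is orthogonal to $\Pi_{2r-1}$
for the positive measure $g\,q^{-4}\mu$, which has more than $2r$ support points.
Thus $w$ is an orthogonal polynomial of degree $2r$, and its zeros are simple and
lie in $(a,b)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:all} hold, and let $\yr$ be the output of a critical StROM
of order $r$ without poles in $[a,b]$.
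\begin{enumerate}
\item If $\supp\mu\subset[a,b]$, then the poles of $\yr$ are real and simple, and
  \[ \norm{y-\yr}\le K\,\eps_r . \]
\item For any $\mu$, if the poles of $\yr$ are real, then they are simple, and
  \[ \norm{y-\yr}\le\frac{2K^2}{K+1}\,\eps_r\le\sqrt\kappa\,\eps_r . \]
\end{enumerate}
In both cases, in the normal form~\eqref{eq:normal}, the error comes from a Gauss
pair, the poles lie in $(\alpha,\beta)$, and the residues are positive.
\end{theorem}
\begin{proof}
Write $\yr=f/q$ with $q$ monic of degree $r$. By~\eqref{eq:orth} and
Lemma~\ref{lem:resid}, $y-\yr=e_{q,w}$ for a pair $(q,w)$. In case 1, all zeros of
$w$ lie in $[a,b]$, and no zero of $q$ does. In case 2, all zeros of $q$ lie in
$\RR\setminus[a,b]$, and no zero of $w$ does. So $q$ and $w$ are coprime. By
Lemma~\ref{lem:gauss}, $(q,w)$ is a Gauss pair, and the claims on poles and
residues hold. Now apply Theorem~\ref{thm:grad} with $\delta=0$, and
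use~\eqref{eq:etaK}.
\end{proof}

The stationary conditions in~\cite{MG22b} are derived under the assumption of
distinct real reduced poles. Part 1 shows that this is automatic for scalar
compliant models. Note also that, in the original variable, $(\alpha,\beta)$ is an
arc that does not depend on $\pp_*$ and does not contain it. Hence one normal form
serves for all the models in Theorem~\ref{thm:main}.

When $\kappa$ is large, it is more informative to measure the loss in the order.
We use the following bound for Zolotarev's problem~\cite{BT17}. For $x_0>0$,
$\kappa>1$, and $j\ge1$, there are $\xi_1,\dots,\xi_j\in[x_0,\kappa x_0]$ such that
\begin{equation}\label{eq:zolo}
  \max_{x_0\le s\le\kappa x_0}\ \prod_{l=1}^j
  \Bigl(\frac{s-\xi_l}{s+\xi_l}\Bigr)^2
  \le Z_j:=4\exp\Bigl(-\frac{\pi^2j}{\ln(4\kappa)}\Bigr).
\end{equation}

\begin{corollary}\label{cor:order}
In both cases of Theorem~\ref{thm:main}, $\norm{y-\yr}\le\eps_{r-j}$ for every
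integer $j$ with
\[
  \pi^{-2}\ln(4\kappa)\ln\bigl(4\eta^{3/2}K\bigr)\le j<r .
\]
\end{corollary}
\begin{proof}
The map $s=(\pp-a)/(b-\pp)$ sends $\DD$ to the closed right half-plane and
$[\alpha,\beta]$ to an interval $[-\kappa x_0,-x_0]$. Write
$\rho(\pp)=\prod_l(s-\xi_l)/(s+\xi_l)=\rho_1/\rho_2$ with $\rho_1,\rho_2\in\Pi_j$,
where the zeros of $\rho_1$ lie in $(a,b)$ and those of $\rho_2$ in
$[\alpha,\beta]$. Then $|\rho|\le1$ on $\DD$, and $\rho^{-2}\le Z_j$ on
$[\alpha,\beta]$ by~\eqref{eq:zolo}. If $(Q,W)$ is a pair of order $r-j$, then
$(Q\rho_2,W\rho_1^2)$ is a pair of order $r$. By~\eqref{eq:pair} and part 2 of
Lemma~\ref{lem:geom},
\[
  |e_{Q\rho_2,W\rho_1^2}|\le\sqrt\eta\,Z_j\,|e_{Q,W}|
  \qquad\mu\text{-almost everywhere}.
\]
Now~\eqref{eq:grad} with $\delta=0$ and~\eqref{eq:inf} for the order $r-j$ give
$\norm{y-\yr}\le\eta^{3/2}KZ_j\,\eps_{r-j}\le\eps_{r-j}$.
\end{proof}

\section{Linear Time-invariant Systems}\label{sec:lti}
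Consider the single-input/single-output system
\begin{equation}\label{eq:lti}
  E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=B\tran x(t),
\end{equation}
with $E$ and $-A$ symmetric positive definite. Its transfer function
$H(s)=B\tran(sE-A)^{-1}B$ has the form~\eqref{eq:fom} with $a=0$ and $b=\infty$.
Here $\DD$ is the closed right half-plane, and $\kappa$ is the ratio of the largest
to the smallest eigenvalue of $-E^{-1}A$. We assume that the McMillan degree of
$H$ exceeds $r$.

\subsection{Continuous Measure}
For the $\Htwo$ norm, stable critical models of~\eqref{eq:lti} are known to have
real poles~\cite{BW93,FBG12}. We include the short argument.

\begin{theorem}\label{thm:h2}
Let $\widehat H$ be real, strictly proper, asymptotically stable, and of McMillan
degree $r$. If $\widehat H$ satisfies the first-order $\Htwo$-optimality conditions
for~\eqref{eq:lti}, then
$\norm{H-\widehat H}_{\Htwo}\le\sqrt\kappa\,\norm{H-\widetilde H}_{\Htwo}$
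for every real $\widetilde H\in\Htwo$ of McMillan degree at most $r$.
\end{theorem}
\begin{proof}
Let $\mu$ be the Lebesgue measure on the imaginary axis divided by $2\pi$. By
Cauchy's formula, the first-order conditions make $H-\widehat H$ vanish at the
mirror image of each reduced pole, with twice its multiplicity. In the normal form,
the error $e_{q,w}$ of Lemma~\ref{lem:resid} therefore has $2r$ zeros in $\DD$.
These are all the zeros of $w$, whereas $q$ has no zero in $\DD$. By
Lemma~\ref{lem:gauss}, $(q,w)$ is a Gauss pair. So the poles are real, and part 2
of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Discrete Measure}
Now let $\mu=\sum_{i=1}^N\rho_i\delta_{\mathrm i\omega_i}$ with $N\ge2r+1$ distinct
sampling frequencies and positive weights, invariant under conjugation.
Then~\eqref{eq:hermite} is the set of conditions derived in~\cite{MG22b} for
rational LS fitting, and part 2 of Theorem~\ref{thm:main} takes the following
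form.

\begin{corollary}\label{cor:ls}
Let $\widehat H(s)=\sum_{k=1}^rc_k/(s-\lambda_k)$ have distinct negative poles and
nonzero real residues. If $\widehat H$ satisfies~\eqref{eq:hermite} for the samples
of~\eqref{eq:lti}, then
\[
  \sum_{i=1}^N\rho_i\bigl|H(\mathrm i\omega_i)-\widehat H(\mathrm i\omega_i)\bigr|^2
  \le\kappa\sum_{i=1}^N\rho_i
  \bigl|H(\mathrm i\omega_i)-\widetilde H(\mathrm i\omega_i)\bigr|^2
\]
for every real model $\widetilde H$ of order $r$ that is defined at the samples,
stable or not.
\end{corollary}

The factor does not depend on the number, the location, or the weights of the
samples. The same statement holds for frequency-weighted and frequency-limited
norms, since these are further choices of $\mu$. The next result shows that the
hypothesis on the poles can always be met.

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{as:all}, there is a critical StROM of order $r$ whose poles
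are real and lie outside $[a,b]$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:exist}.
\end{proof}

\section{Stationary Parametric Problems}\label{sec:stat}
Throughout this section, $\supp\mu\subset[a,b]$. This covers the Lebesgue measure
used in~\cite{MG22b}, probability distributions of the parameter, and finite
training sets.

\subsection{An Interpolatory Iteration}
The algorithmic use of the stationary conditions is posed as a question
in~\cite{MG22b}. We propose the following iteration, stated in the normal form. Let
$\Lambda$ be the compact connected set of monic polynomials of degree $r$ with all
zeros in $[\alpha,\beta]$. Start from any $q^{(0)}\in\Lambda$, for instance the
characteristic polynomial of a reduced basis model. For $j=0,1,\dots$:
\begin{enumerate}
\item Solve the linear LS problem of approximating $y$ from $\TT_{q^{(j)}}$. For
  simple zeros $\lambda_k$, this space is spanned by the functions
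  $(\pp-\lambda_k)^{-1}$ and $(\pp-\lambda_k)^{-2}$.
\item Find the $2r$ zeros of the residual in $(a,b)$.
\item Let $\yr_{j+1}$ be the model of order $r$ that interpolates $y$ at these
  points, and let $q^{(j+1)}$ be its monic denominator.
\end{enumerate}
The first two steps take the place of the reflection of the poles in IRKA.

\begin{theorem}\label{thm:iter}
Let Assumption~\ref{as:all} hold with $\supp\mu\subset[a,b]$.
\begin{enumerate}
\item The iteration is well defined, $\norm{y-\yr_j}$ is nonincreasing, and every
  limit point of $(\yr_j)$ is critical and has no pole in $[a,b]$.
\item If $0<\tau\le1$, $j\ge1$, and $\norm{y-\yr_j}>(1+\tau)K\eps_r$, then
  \[
    \norm{y-\yr_{j+1}}^2\le\Bigl(1-\frac{\tau^2}{9\kappa^2}\Bigr)\norm{y-\yr_j}^2 .
  \]
\item The infimum $\eps_r$ is attained by a critical StROM without poles in
  $[a,b]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $q\in\Lambda$, let $d(q)$ be the distance from $y$ to $\TT_q$. By
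Lemma~\ref{lem:resid}, the LS residual is $e_{q,w}$, where $w$ has $2r$ simple zeros
in $(a,b)$ and can be taken monic. Let $(Tq,w)$ be the Gauss pair with this $w$, and
let $\yr[q]=y-e_{Tq,w}$. By Lemma~\ref{lem:gauss}, $\yr[q]$ has the denominator
$Tq\in\Lambda$ and positive residues, and it interpolates $y$ at the zeros of $w$.
It is the only such interpolant, because the difference of two outputs of order $r$
has its numerator in $\Pi_{2r-1}$. Thus $q^{(j+1)}=Tq^{(j)}$ and
$\yr_{j+1}=\yr[q^{(j)}]$.

The residual depends continuously on $q$, and so do its $2r$ sign changes. Hence
$d$, $T$, and $\yr[\cdot]$ are continuous. Part 3 of Lemma~\ref{lem:gauss} with
$W=w$ gives
\begin{equation}\label{eq:descent}
  d(q)=\norm{e_{q,w}}\ge\norm{e_{Tq,w}}=\norm{y-\yr[q]}\ge d(Tq),
\end{equation}
and the first inequality is strict unless $Tq=q$. If $Tq=q$, then $y-\yr[q]$ is the
LS residual, so $\yr[q]$ is critical. Conversely, by Theorem~\ref{thm:main}, every
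critical output without poles in $[a,b]$ arises from a fixed point in this way. A
limit point $q$ of $(q^{(j)})$ satisfies $d(Tq)=d(q)$ and is therefore fixed. This
proves part 1.

For part 2, apply Theorem~\ref{thm:grad} to the Gauss pair of $\yr_j$. It gives
$(1+\tau)(1-K\delta)<1+\kappa\delta$, so
$\tau<(\kappa+2K)\delta\le3\kappa\delta$. By~\eqref{eq:descent} and the Pythagorean
theorem,
\[
  \norm{y-\yr_{j+1}}^2\le d(q^{(j)})^2=(1-\delta^2)\norm{y-\yr_j}^2 .
\]

For part 3, let $(Q,W)$ be any pair, and let $(q,W)$ be the Gauss pair with the same
$W$. Lemma~\ref{lem:gauss} gives $d(q)\le\norm{e_{q,W}}\le\norm{e_{Q,W}}$. Hence
$\min_\Lambda d\le\eps_r$ by~\eqref{eq:inf}. At a minimizer $q$ of $d$, equality
holds throughout~\eqref{eq:descent}. So $\yr[q]$ is critical and has error at most
$\eps_r$.
\end{proof}

\subsection{Exact Sufficiency}
The condition $\kappa\le7+4\sqrt3\approx13.9$ is equivalent to $K\le2$. We show that
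in this range the necessary conditions characterize the global minimum. As
in~\cite{BW93}, the plan is to prove that every critical point is a nondegenerate
local minimum and then to conclude by a topological argument.

\begin{lemma}\label{lem:hess}
Let $\yr=\sum_kc_k/(\pp-\lambda_k)$ be critical, without poles in $[a,b]$. Let
$\yr_t$ have the parameters $(c_k+t\dot c_k,\lambda_k+t\dot\lambda_k)$, where
$(\dot c,\dot\lambda)\in\RR^{2r}$ is nonzero, and let $u=\partial_t\yr_t|_{t=0}$.
Then
\[
  \frac12\,\frac{\mathrm d^2}{\mathrm dt^2}\norm{y-\yr_t}^2\Big|_{t=0}
  >(2-K)\norm u^2 .
\]
\end{lemma}
\begin{proof}
Let $e=y-\yr=e_{q,w}$ with the Gauss pair from Theorem~\ref{thm:main}, and let
$g=g_{q,w}$. We have $u=F/q^2$ with $0\ne F\in\Pi_{2r-1}$ and
$F(\lambda_k)=c_k\dot\lambda_kq'(\lambda_k)^2$. By~\eqref{eq:hermite}, the left-hand
side equals $\norm u^2-R$, where
\[
  R=2\sum_kc_k\dot\lambda_k^2\ip e{(\pp-\lambda_k)^{-3}} .
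\]
We must show that $R<(K-1)\norm u^2$.

For $W\in\Pi_{2r}$, the polynomial $W-W(\lambda_k)w/w(\lambda_k)$ is divisible by
$\pp-\lambda_k$. So~\eqref{eq:orth} gives
\begin{equation}\label{eq:repro}
  \ip e{\frac{W}{(\pp-\lambda_k)q^2}}=\frac{W(\lambda_k)}{w(\lambda_k)}\,h_k,
  \qquad h_k=\int\frac{e^2}{(\pp-\lambda_k)g}\dmu>0 .
\end{equation}
The choice $W=q_k^2$, together with~\eqref{eq:gamma}, yields
\[
  R=2\sum_k\frac{h_k\,F(\lambda_k)^2}{\gamma_k\,w(\lambda_k)^2}.
\]
Next take $W=(\pp-\pp_0)F$, with $\pp_0\in(a,b)$ chosen below. By~\eqref{eq:repro}
and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
  (\lambda_k-\pp_0)^2\,\frac{F(\lambda_k)^2h_k^2}{w(\lambda_k)^2}
  =\Bigl(\int e\,u\,\frac{\pp-\pp_0}{\pp-\lambda_k}\dmu\Bigr)^2
  \le h_k\int u^2g\,\frac{(\pp-\pp_0)^2}{\pp-\lambda_k}\dmu .
\end{equation}
Hence $R\le\int u^2\Theta\dmu$, where
\[
  \Theta(\pp)=2g(\pp)\sum_k
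  \frac{(\pp-\pp_0)^2}{\gamma_k\,(\pp-\lambda_k)(\lambda_k-\pp_0)^2}.
\]

We now bound $\Theta$. The function $1/((\pp-\alpha)(\pp-\beta)g)$ vanishes at
infinity. Its poles are simple and lie at the zeros of $g$, which are in
$(\alpha,\beta)$, and possibly at $\alpha$ and $\beta$. All its residues are
positive, because $g'<0$ on the real line and $g(\alpha)<0<g(\beta)$ whenever these
values are finite. Keeping only the partial fractions at the $\lambda_k$ and
using~\eqref{eq:gamma}, we get
\begin{equation}\label{eq:pf}
  \sum_k\frac{1}{\gamma_k(\lambda_k-\alpha)(\beta-\lambda_k)(\pp-\lambda_k)}
  \le\frac1{(\pp-\alpha)(\pp-\beta)g(\pp)},\qquad\pp\in[a,b].
\end{equation}
Let $\zeta(x)=C_1(x-\alpha)/(x-\beta)$, with $C_1>0$ chosen so that
$\zeta(a)=\kappa^{1/2}$. By~\eqref{eq:normal}, $\zeta(b)=\kappa^{-1/2}$. Define
$\pp_0\in(a,b)$ by $\zeta(\pp_0)=1$. Then, for a constant $C_2>0$,
\[
  \zeta(x)+\frac1{\zeta(x)}-2=C_2\,\frac{(x-\pp_0)^2}{(x-\alpha)(x-\beta)} .
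\]
On $[a,b]$ the left-hand side is at most $2K-2$, with equality only at the
endpoints. On $(\alpha,\beta)$ it is at most $-4$, since $\zeta<0$ there.
Consequently,
\[
  \frac{(\pp-\pp_0)^2}{(\lambda_k-\pp_0)^2}
  \le\frac{K-1}{2}\,
  \frac{(\pp-\alpha)(\pp-\beta)}{(\lambda_k-\alpha)(\beta-\lambda_k)} .
\]
With~\eqref{eq:pf}, this gives $\Theta\le K-1$ on $[a,b]$ and $\Theta<K-1$ on
$(a,b)$. So $R\le(K-1)\norm u^2$.

Suppose that equality holds. Then $u=0$ $\mu$-almost everywhere on $(a,b)$,
and~\eqref{eq:cs} is an equality. The latter means that $(\pp-\pp_0)F$ is a multiple
of $w$ on $\supp\mu$, hence as a polynomial, and the multiple is nonzero. So $e$ also
vanishes $\mu$-almost everywhere on $(a,b)$. Testing~\eqref{eq:orth} with
$(\pp-a)/q^2$ and $(\pp-b)/q^2$ now gives $\norm e=0$, which contradicts
Lemma~\ref{lem:fact}.
\end{proof}

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{as:all} hold with $\supp\mu\subset[a,b]$ and
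$\kappa\le7+4\sqrt3$. Then all critical StROMs of order $r$ without poles in $[a,b]$
have the same output. This output attains $\eps_r$, and the iteration converges to
it from every $q^{(0)}\in\Lambda$.
\end{theorem}
\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:iter}. Let $q_*$ be a fixed
point of $T$. By Lemma~\ref{lem:hess}, $\yr[q_*]$ is a nondegenerate local minimum
in the coordinates $(c,\lambda)$, and hence an isolated critical point. The compact
set of fixed points is therefore finite. For $q$ near $q_*$, we have
$d(q)\ge\norm{y-\yr[q]}\ge d(q_*)$. Equality in both places forces $Tq=q$ and
$Tq=q_*$. So $q_*$ is a strict local minimum of $d$.

Every orbit of $T$ approaches the finite set of fixed points. By continuity of $T$,
it converges to one of them. We claim that the basin of attraction of $q_*$ is open
in $\Lambda$. Choose an open neighborhood $U$ of $q_*$ whose closure contains no
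other fixed point and has $q_*$ as the only minimizer of $d$. Choose a smaller open
neighborhood $U'$ with $T(U')\subset U$. For small $\sigma>0$, the open set
$\{q\in U:d(q)<d(q_*)+\sigma\}$ is contained in $U'$. By~\eqref{eq:descent} it is
invariant under $T$, so its orbits converge to $q_*$. The basin is the union of the
preimages of this set under the iterates of $T$, which proves the claim.

The basins are disjoint and open, and they cover the connected set $\Lambda$. Hence
there is exactly one fixed point. Its model attains $\eps_r$ by
Theorem~\ref{thm:iter}.
\end{proof}

\subsection{Examples}
In the Poisson example of~\cite{MG22b}, the diffusion coefficient is
$z_1+\pp(1-z_1)$ with $0\le z_1\le1$, and $[a,b]=[0.1,10]$. Thus
$\Af(a)\preceq\Af(b)\preceq(b/a)\Af(a)$ and $\kappa\le100$ on every mesh. By
Theorem~\ref{thm:main}, every critical model without poles in $[a,b]$ is within a
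factor $5.05$ of the optimum, whatever its order $r$. By Corollary~\ref{cor:order},
for $r\ge3$ it is at least as accurate as the best model of order $r-2$. On
subintervals with $b/a\le13.9$, it is globally optimal by Theorem~\ref{thm:unique}.

The second example shows that our constants leave little room for improvement.

\begin{proposition}\label{prop:sharp}
Let $r=1$, $[a,b]=[-1,1]$, and $y(\pp)=1/(1-s^2\pp^2)$ with $0<s<1$. This is the
output of~\eqref{eq:fom} with $\Af(\pp)=\operatorname{diag}(1-s\pp,1+s\pp)$ and
$B=(1,1)\tran/\sqrt2$, for which $K=(1+s^2)/(1-s^2)$.
\begin{enumerate}
\item If $K>2$, there is a measure on $\{-1,0,1\}$ for which some critical StROM
  without poles in $[-1,1]$ is not a local minimizer.
\item If $K>3$, there is a measure on $\{-1,0,1\}$ for which some critical StROM
  without poles in $[-1,1]$ is a local minimizer and has error greater than
  $K\eps_1/3$.
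\end{enumerate}
\end{proposition}
\begin{proof}
The outputs of order one without poles in $[-1,1]$ are $\yr=c/(1-\tau\pp)$ with
$|\tau|<1$. Take $\mu=M\delta_0+4\ell^2\delta_1+4\ell^{-2}\delta_{-1}$ with
$M,\ell>0$, and use the coordinate $X=\ell(1+\tau)/(1-\tau)\in(0,\infty)$. We have
$y(0)=1$, $2y(\pm1)=1+K$, and $2\yr(\pm1)=c\,(1+(X/\ell)^{\pm1})$. Hence
\[
  \norm{y-\yr}^2=J(X)-2(c-1)J_1(X)+(c-1)^2\bigl(M+J_2(X)\bigr),
  \qquad
  J(X)=(\ell K-X)^2+\Bigl(\frac K\ell-\frac1X\Bigr)^2,
\]
where $J_1$ and $J_2>0$ are smooth and do not depend on $M$. The minimum over $c$ is
$J-J_1^2/(M+J_2)$. As $M\to\infty$, it tends to $J$ in $C^2$ on compact sets, and the
minimizing $c$ tends to $1$. For large $M$, each nondegenerate critical point of $J$
therefore gives a critical StROM. It is a local minimizer exactly when $J''>0$.

For part 1, take $\ell=1$. Then $J'(1)=0$ and $J''(1)=4(2-K)<0$.

For part 2, define $x>0$ by $x^{-4}=\frac43K^2-2$, and take $\ell=2xK/3$. Then
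$K/\ell=3/(2x)$ and $\ell K=x+1/(2x^3)$. A direct computation gives $J'(x)=0$,
$J''(x)=2$, and
\[
  J(x)=\frac{1+x^{-4}}{4x^2},\qquad
  J(\ell K)=\frac{K^2}{\ell^2}\Bigl(1-\frac1{K^2}\Bigr)^2<\frac9{4x^2}.
\]
Thus $J(x)/J(\ell K)>(\frac43K^2-1)/9>K^2/9$. This strict inequality persists for
large $M$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not extend to two inputs and two outputs. Let
$y=\operatorname{diag}(\sigma y_1,y_2)$ with $\sigma>0$, where $y_1$ and $y_2$ are
scalar compliant outputs with two poles and one pole, respectively. If $\yr_1$ is
critical of order one for $y_1$, then $\operatorname{diag}(\sigma\yr_1,0)$ satisfies
the bitangential conditions of~\cite{MG22b}. Its error is at least $\norm{y_2}$. The
optimal error of order one is at most $\sigma\norm{y_1}$, and $\kappa$ does not
depend on $\sigma$.
\end{remark}

\section{Conclusion}\label{sec:concl}
For scalar compliant models with one parameter, the interpolatory $\Ltwo$-optimality
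conditions carry global information. For measures on the parameter interval, every
minimal solution without poles in that interval is within the factor $K$ of the
global minimum. It is the global minimum when $\kappa\le7+4\sqrt3$, and an
interpolatory iteration then computes it from any admissible start. For
state-space-symmetric LTI systems, the factor $\sqrt\kappa$ holds for stable
critical models in $\Htwo$ and for critical LS fits with negative real poles.

We have not treated critical LS fits with other pole configurations, noncompliant
outputs, or several parameters. With several inputs and outputs, first-order
conditions do not suffice, and we do not know whether local minimizers obey a bound
of the same kind.

\appendix

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
Let $x\notin[a,b]$ be real. The function $(\pp-x)/(\pp-\nu_i)$ is constant or a real
M\"obius map with its pole outside $\DD$. It maps $\DD$ onto the disk whose diameter
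joins $(a-x)/(a-\nu_i)$ and $(b-x)/(b-\nu_i)$. Both numbers have the sign of $a-x$.
Summing with the weights $z_i$ proves part 1.

Put $\sigma=(\kappa-1)/(\kappa+1)$, so that $1-\sigma^2=K^{-2}$. For $c>0$, let
$D_c=\{\zeta:|\zeta-c|\le\sigma c\}$. These are the disks with a positive real
diameter whose endpoints have ratio $\kappa$. This family is closed under positive
scaling, under Minkowski sums, and under $\zeta\mapsto1/\zeta$. If
$x\in[\alpha,\beta]$, then by~\eqref{eq:normal} the two endpoints above have a ratio
in $[1/\kappa,\kappa]$. So $(\pp-x)/(\pp-\nu_i)$ maps $\DD$ into a disk of the
family. The same then holds for $(\pp-x)g$ and for $\omega$, say
$\omega(\DD)\subset D_c$. This gives $\max|\omega|\le\kappa\min|\omega|$ and
\[
  2c\Real\omega\ge|\omega|^2+c^2K^{-2}\qquad\text{on }\DD .
\]
Multiplying by $|u|^2$ and integrating, we obtain
\[
  2c\int|u|^2\Real\omega\dmu\ge\norm{u\omega}^2+c^2K^{-2}\norm u^2
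  \ge2cK^{-1}\norm u\norm{u\omega},
\]
which is part 3.

Part 2 is an equality for $\pp\in[a,b]$. For general $\pp\in\DD$, the numbers
$1/(\pp-\nu_i)$ have positive real parts, and their pairwise quotients lie in disks
of the family. Their arguments thus lie in an interval of length
$\theta=\arcsin\sigma$. Projection onto the bisector gives
$|g(\pp)|\ge\cos(\theta/2)\sum_iz_i/|\pp-\nu_i|$. Finally, $\cos\theta=1/K$, so
$\cos^2(\theta/2)=(K+1)/(2K)$. \qed

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
Fix $\alpha'<\alpha$ and $\beta'\in(\beta,a)$. We minimize $\norm{y-\yr}$ over
$\yr=\sum_{k=1}^rc_k/(\pp-\lambda_k)$ with $c_k\ge0$ and
$\lambda_k\in[\alpha',\beta']$. On $\DD$, the real part of $1/(\pp-\lambda_k)$ is
bounded below by a positive constant. So $\norm\yr$ is at least a constant times
$\sum_kc_k$, and a minimizer exists. Merge its equal poles, discard the terms with
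$c_k=0$, and let $e=y-\yr$. By Lemma~\ref{lem:fact}, $\norm e>0$.

Varying $c_k$ gives $\Delta(\lambda_k)=0$. If fewer than $r$ terms remain, we may add
a term with a positive residue at any point, so $\Delta\le0$ on $[\alpha',\beta']$.
(This is the optimality condition for Stieltjes fitting without an order constraint;
see~\cite{Gra21}.) Then $\norm e^2=\sum_i\phi_i\Delta(\nu_i)\le0$, a contradiction.
Hence there are $r$ distinct poles with positive residues. The derivative of
$\norm e^2$ with respect to $\lambda_k$ is $-2c_k\Delta'(\lambda_k)$, so
$\Delta'(\lambda_k)=0$ at interior poles. It remains to exclude poles at $\alpha'$
and $\beta'$.

Let $q=\prod_k(\pp-\lambda_k)$ and write $q^2e=wg$ as in Lemma~\ref{lem:fact}. Note
that $g(\alpha')<0<g(\beta')$. Suppose that $\lambda_k\in\{\alpha',\beta'\}$. Then
$w/q^2=e/g$ has a simple pole at $\lambda_k$ with residue $-c_k/g(\lambda_k)$, so
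$w(\lambda_k)=0$. Hence $\psi=e/((\pp-\lambda_k)g)$ lies in $\TT_q$. It has at most a
simple pole at the other endpoint. In its partial fraction expansion, every term is
thus orthogonal to $e$, except possibly the double pole at $\lambda_k$. By part 1 of
Lemma~\ref{lem:geom},
\[
  0<\int\frac{|e|^2}{(\pp-\lambda_k)g}\dmu=\ip e\psi
  =-\frac{c_k\,\Delta'(\lambda_k)}{g(\lambda_k)} .
\]
So the derivative of $\norm e^2$ with respect to $\lambda_k$ has the sign of
$g(\lambda_k)$. Moving $\lambda_k$ into the interval then lowers the error, a
contradiction. Therefore~\eqref{eq:hermite} holds at all $r$ poles. \qed

\end{document}
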